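# Computing Self-Sustainability in Nearly Optimal Time for Swarms with Uniform and Independent Block Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A swarm needs its publisher whenever some block of the file is held by no peer. The fraction of time during which this does not happen is the swarm's *self-sustainability*. Menasché et al. introduced this metric in a model with Poisson arrivals in which peers hold independent, uniformly random sets of blocks. Their algorithms take time at least linear in the number $B$ of blocks, and at least quadratic when mean download times differ across blocks. How fast can the metric be computed in this model?

We show that if the sequence of mean download times consists of $r$ constant runs, self-sustainability can be computed to additive error $\varepsilon$ in $r\cdot\mathrm{polylog}(B/\varepsilon)$ bit operations, at any load. For arbitrary mean download times, the whole distribution of the number of available blocks can be computed to total error $\varepsilon$ in $B\cdot\mathrm{polylog}(B/\varepsilon)$ bit operations. Both bounds are optimal up to the polylogarithmic factor. We also prove that, with equal mean download times, self-sustainability increases strictly with $B$ at every fixed positive per-stage load and seed residence time.

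## 1. Introduction

Swarming lets a publisher hand most of the work of distributing a file to its clients. The publisher can be idle only while every block has a copy among the peers. To provision a catalog of swarms, it must therefore know how often this is the case.

Menasché, Rocha, de Souza e Silva, Leão, Towsley and Venkataramani [1] proposed a model for this question and proved two theorems about it. The main one [1, Theorem 4.1] assumes that all $B$ blocks have the same mean download time. It computes the distribution of the number of available blocks, and hence self-sustainability, in $O(NB)$ arithmetic operations, where $N$ is a cutoff on the population. For unequal times, an appendix of [1] gives an algorithm with $O(MB^2\log B)$ operations, where $M$ is a cutoff on the population of each download stage. The second theorem [1, Theorem 5.1] says that self-sustainability increases with $B$. It assumes equal download times, $B\ge4$, a per-stage load of at least $1.6$, and seeds that stay on average for one block download time. We know of no later improvement of either theorem.

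Our main contribution is a solution algorithm for the same model whose cost is nearly linear in the size of its input and output (Theorem 4.1). It accepts arbitrary mean download times, needs no population cutoff, and is analyzed with rounding errors included.

- If the download times form $r$ constant runs, it computes self-sustainability to additive error $\varepsilon$ in $r\cdot\mathrm{polylog}(B/\varepsilon)$ bit operations. In the setting of [1, Theorem 4.1], the dependence on $B$ drops from linear to polylogarithmic.
- For any download times, it computes the whole distribution to total error $\varepsilon$ in $B\cdot\mathrm{polylog}(B/\varepsilon)$ bit operations. The dependence on $B$ drops from quadratic to nearly linear.

We also remove the restrictions on file size, load and seed residence time from the second theorem, and extend it to a class of unequal download times (Theorem 5.2).

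We recall the terminology in §2 and the model in §3. The algorithm is presented in §4, and analytical results follow in §5. We compare costs in §6, discuss limitations in §7, review related work in §8 and conclude in §9. Technical proofs are in the appendices.

## 2. Swarming Systems Primer

A file is cut into *blocks*, which the peers of a *swarm* exchange. A peer that is still downloading is a *leecher*. One that has finished but remains online is a *seed*. A *publisher* permanently stores the whole file. We call a block *available* if some leecher or seed holds it, so the publisher's copy does not count.

## 3. Model

We use the two-layer model of [1], allowing unequal download times from the start.

### 3.1. User Dynamics

Peers arrive as a Poisson process of rate $\lambda$. A peer's $j$th block takes mean time $1/\mu_j$ to download, and a seed stays for mean time $1/\gamma$, where $0<\gamma\le\infty$. A peer with $h$ blocks is in *stage* $h$. In steady state, the populations of the stages are independent Poisson variables. Their means, called *loads*, are
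$$\rho_h=\lambda/\mu_{h+1}\quad(0\le h<B),\qquad \rho_B=\lambda/\gamma .$$
We allow arbitrary nonnegative loads. Peers in stage $0$ hold nothing, so $\rho_0$ plays no role. We write $\Lambda=\rho_1+\dots+\rho_B$.

### 3.2. Block Allocation for a Given Population

**Uniform and independent allocation.** Given the populations, each peer in stage $h$ holds a uniformly random set of $h$ blocks, independently of the others.

Suppose that $k$ blocks are available and a peer in stage $h$ is added. The number of available blocks becomes $v$ with the hypergeometric probability
$$\psi(k,h,v)=\frac{k!\,(B-k)!\,h!\,(B-h)!}{B!\,(k+h-v)!\,(v-h)!\,(v-k)!\,(B-v)!},\tag{1}$$
which is zero when a factorial in the denominator has a negative argument.

### 3.3. Self-Sustainability

Let $V$ be the number of available blocks, and let $p(v)=P(V=v)$.

**Definition 3.1** ([1]). The *self-sustainability* of the swarm is $A=p(B)$.

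The number of copies of a given block is Poisson with mean $\sum_h h\rho_h/B$. A union bound gives
$$1-A\le B\exp\Big(-\sum_h h\rho_h/B\Big)\le Be^{-\Lambda/B}.\tag{2}$$

In the algorithmic results we assume $B\ge2$ and $0<\varepsilon\le1/4$, and we put $L=\lceil\log(B/\varepsilon)\rceil$. Logarithms are natural. The input is a partition of $\{1,\dots,B\}$ into $r$ intervals, called *runs*, on each of which the load is constant, together with these $r$ loads. Every input can be written with $r\le B$. Equal download times give $r\le2$.

We count bit operations on a random-access machine and take the loads to be fixed-point binary numbers with $O(L)$ digits. This loses no generality. Changing the loads by a total of $\Delta$ changes $p$ by at most $2\Delta$ in $\ell_1$, by coupling the populations. By (2), capping each load at $B(L+1)$ changes $p$ by $O(\varepsilon)$. Both errors can be absorbed by dividing $\varepsilon$ by a constant.

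## 4. A Nearly Optimal Solution Algorithm

The algorithm rests on three observations. The first reduces the problem to a few squarings in a suitable algebra. The other two make each squaring cheap.

For real vectors $x,y$ indexed by $\{0,\dots,B\}$, define
$$(x\star y)(v)=\sum_{k,h}x(k)\,y(h)\,\psi(k,h,v).$$
Let $x$ and $y$ be the size distributions of two independent sets, each uniform given its size. Their union is again uniform given its size, and its size distribution is $x\star y$. By bilinearity, $\star$ is therefore commutative and associative. Writing $\delta_h$ for the unit mass at $h$, we also have
$$\delta_0\star x=x,\qquad \|x\star y\|_1\le\|x\|_1\|y\|_1 .$$

The first observation is that $p$ is an exponential in this algebra, so the classical method of scaling and squaring [2] applies.

**Lemma 4.1.** *If $\Lambda\ge B(L+1)$, then $\|p-\delta_B\|_1\le\varepsilon$. Otherwise, let $t=\lceil\log_2(4B^2(L+1)^2/\varepsilon)\rceil=O(L)$ and*
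$$x_0=(1-2^{-t}\Lambda)\,\delta_0+2^{-t}\sum_{h=1}^B\rho_h\delta_h,\qquad x_{i+1}=x_i\star x_i .$$
*Then $x_0$ is a probability vector and $\|x_t-p\|_1\le\varepsilon/2$.*

*Proof.* The first claim follows from (2). For the second, the number of peers in stages $1,\dots,B$ is Poisson with mean $\Lambda$, and their stages are independent with probabilities proportional to $\rho_h$. Since $2^t\ge\Lambda$, we may replace this Poisson number by a $\mathrm{Binomial}(2^t,2^{-t}\Lambda)$ number. The law of $V$ then becomes $x_t$. Le Cam's inequality [3] says that $\mathrm{Binomial}(n,q)$ and $\mathrm{Poisson}(nq)$ are within $2nq^2$ in $\ell_1$. Here this is $2\Lambda^22^{-t}\le\varepsilon/2$. $\square$

The second observation is that when the kernel (1) is widely spread in $v$, it is smooth on the same scale in all three variables. It can then be sampled on a coarse lattice. Below, $\ell\ge\max(2,\log(B+1))$ is an integer precision parameter. A *subprobability vector* has nonnegative entries with sum at most one.

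**Lemma 4.2.** *Given subprobability vectors $x,y$ with $O(\ell)$-bit entries, one can compute $z$ with $\|z-x\star y\|_1\le e^{-\ell}$ using $O(B\ell^2\log^2B)$ arithmetic operations on $O(\ell)$-bit numbers.*

The proof is in Appendix B.

The third observation is that self-sustainability depends on very little of the intermediate distributions. Define
$$\|x\|_{\rm cov}=\max_{0\le h\le B}|(x\star\delta_h)(B)| .$$
Two distributions are close in this seminorm if, whichever peer is added, they complete the file with nearly the same probability. Taking $h=0$ and $h=B$ shows that
$$\max\Big(|x(B)|,\ \Big|\sum_vx(v)\Big|\Big)\le\|x\|_{\rm cov}\le\|x\|_1 .\tag{3}$$
Associativity gives $(x\star y\star\delta_h)(B)=\sum_k(y\star\delta_h)(k)\,(x\star\delta_k)(B)$, and hence
$$\|x\star y\|_{\rm cov}\le\|x\|_{\rm cov}\|y\|_1 .\tag{4}$$

Call a vector *sparse* if it is nonnegative and has at most $C'\ell^2$ nonzero entries. The absolute constant $C'$ is fixed in Appendix C, where the next lemma is proved.

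**Lemma 4.3.** *Let $x$ be a subprobability vector with $O(\ell)$-bit fixed-point entries.*

*(i) If $x$ is given as a vector that is constant on each of $r+1$ intervals, a sparse $z$ with $\|z-x\|_{\rm cov}\le e^{-\ell}$ can be computed in $r\,\ell^{O(1)}$ bit operations.*

*(ii) If $x$ is sparse, a sparse $z$ with $\|z-x\star x\|_{\rm cov}\le e^{-\ell}$ can be computed in $\ell^{O(1)}$ bit operations.*

Together, the three observations give our main result.

**Theorem 4.1.** *In the model of §3, with arbitrary loads given as $r$ runs, deterministic algorithms compute:*

*(a) a number $\tilde A$ with $|\tilde A-A|\le\varepsilon$, in $r\,L^{O(1)}$ bit operations;*

*(b) a vector $\tilde p$ with $\sum_v|\tilde p(v)-p(v)|\le\varepsilon$, in $O(BL^3\log^2B)$ arithmetic operations on $O(L)$-bit numbers, and thus in $B\,L^{O(1)}$ bit operations.*

*The implied constants do not depend on the loads.*

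*Proof.* If $\Lambda\ge B(L+1)$, return $1$ in (a) and $\delta_B$ in (b). Otherwise take $t$ and $x_i$ from Lemma 4.1, and put $\ell=t+L+3$ and $\eta=e^{-\ell}$. Let $\|\cdot\|$ mean $\|\cdot\|_{\rm cov}$ in (a) and $\|\cdot\|_1$ in (b).

To *clean* a vector, set its negative entries to zero, divide it by its sum if that exceeds one, and round its entries down to multiples of $2^{-3\ell}$. If $z$ is within $\eta$ of a subprobability vector, the cleaned vector is within $3\eta$ of it, for the following reasons.

- The first step does nothing in (a), where $z$ is nonnegative. In (b) it cannot increase the distance.
- After that step the sum is at most $1+\eta$ by (3). The division therefore moves the vector by at most $\eta$ in $\ell_1$.
- Rounding moves it by at most $(B+1)8^{-\ell}\le\eta$ in $\ell_1$.

Cleaning also preserves sparsity.

In (a), obtain $\tilde x_0$ by applying Lemma 4.3(i) to $x_0$ and cleaning. In (b), take $\tilde x_0=x_0$. Obtain $\tilde x_{i+1}$ by squaring $\tilde x_i$ and cleaning, using Lemma 4.3(ii) in (a) and Lemma 4.2 in (b).

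Let $e_i=\|\tilde x_i-x_i\|$. Since
$$\tilde x_i\star\tilde x_i-x_i\star x_i=(\tilde x_i-x_i)\star(\tilde x_i+x_i),$$
inequality (4) or its $\ell_1$ counterpart gives $e_{i+1}\le2e_i+3\eta$. As $e_0\le3\eta$, we get
$$e_t\le6\cdot2^t\eta\le6e^{-L-3}\le\varepsilon/2 .$$
Return $\tilde x_t(B)$ in (a) and $\tilde x_t$ in (b). The error bounds follow from Lemma 4.1 and (3). The costs follow because $t$ and $\ell$ are $O(L)$. $\square$

Both bounds are optimal up to the factor $L^{O(1)}$. In (b), the output has $B+1$ entries. In (a), a deterministic algorithm must inspect every run when all loads are zero. Indeed, $A=0$ for that input, whereas a load of $B(L+1)$ on any single run gives $A>1/2\ge2\varepsilon$ by (2).

## 5. Model Analysis

In §5.1 we give a direct formula for each $p(v)$ under equal download times. In §5.2 we study how self-sustainability varies with the file size.

### 5.1. Individual Probabilities under Equal Download Times

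Suppose that $\rho_0=\dots=\rho_{B-1}=\rho$. Let $p_n(v)$ be the probability that $n$ leechers, with independent uniform stages, hold $v$ distinct blocks. By [1, Theorem 4.1], $p_0=\delta_0$, $p_n(0)=B^{-n}$, and
$$p_n(v)=p_n(v-1)+\frac{B+1}{B(B-v+1)}\,p_{n-1}(v),\qquad n\ge1,\ 0<v<B.\tag{5}$$
This recursion reaches $p(v)$ only after visiting all smaller values of $v$. The next formula avoids them.

**Proposition 5.1.** *Assume equal download times and fix $0\le v<B$. Put*
$$\sigma_i=\sum_{j=B+1-v}^{B+1}j^{-i},\qquad c_0=1,\qquad c_n=\frac1n\sum_{i=1}^n\sigma_ic_{n-i}.$$
*Then*
$$p(v)=e^{-B\rho-\rho_B}\Big(\mathbf 1_{\{v=0\}}+\frac1{B+1}\sum_{n\ge1}\frac{((B+1)\rho)^n}{n!}\,c_{n-1}\Big),\tag{6}$$
*and $p(v)$ can be computed to additive error $\varepsilon$ in $L^{O(1)}$ bit operations.*

*Proof.* Let $G_v(z)=(B+1)\sum_{n\ge1}(B/(B+1))^np_n(v)z^{n-1}$. Then $G_0=(1-z/(B+1))^{-1}$, and (5) reads $G_v=G_{v-1}+zG_v/(B-v+1)$. Thus
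$$G_v(z)=\prod_{j=B+1-v}^{B+1}(1-z/j)^{-1}.$$
Logarithmic differentiation shows that the coefficient of $z^n$ is $c_n$. The event $V=v$ requires that no seed be present, which has probability $e^{-\rho_B}$. Averaging over the $\mathrm{Poisson}(B\rho)$ number of leechers gives (6).

If $\rho(B-1)/2\ge L$, then $p(v)\le\varepsilon$ by (2). Otherwise $B\rho\le4L$. The $n$th term of (6), with its prefactors, is at most the Poisson probability of $n$. Hence $O(L)$ terms leave a tail below $\varepsilon/2$.

Each $\sigma_i$ is a difference of two Hurwitz zeta values, or of two digamma values if $i=1$. Euler–Maclaurin summation gives it to $O(L^2)$ binary places in time $L^{O(1)}$ [4, Chapter 4]. Since $\sigma_i\ge(B+1)^{-i}$, this suffices for a relative error of any fixed small multiple of $\varepsilon/L$. Each $c_n$ is a polynomial of degree at most $n$ in the $\sigma_i$ with nonnegative coefficients, so relative errors grow only by a factor $O(L)$. $\square$

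### 5.2. The Impact of File Size

The proof of [1, Theorem 5.1] compares Bonferroni bounds, which are informative only at high loads. Simulations in [1] suggest that the conclusion also holds at low loads and without seeds. We prove this by matching peers according to the number of blocks they *lack*.

Let $U=B-V$ be the number of unavailable blocks. Let $R_i=\sum_{j=0}^i\rho_{B-j}$ be the mean number of peers that lack at most $i$ blocks.

**Theorem 5.2.** *Consider two swarms in the model of §3, with $1\le B<B'$ blocks, and use primes for the second. If $R_i'\ge R_i$ for $0\le i<B$, then*
$$P(U'\le u)\ge P(U\le u)\qquad(0\le u<B).$$
*These inequalities are strict if also $R'_{B'-1}>R_{B-1}$. In particular, with equal download times, $A$ is strictly increasing in $B\ge1$ for every fixed $\rho>0$ and every fixed seed load $\lambda/\gamma\ge0$.*

*Proof.* Let $H(B;k,j)$ be the law of the number of elements of $\{1,\dots,k\}$ in a uniform $j$-subset of $\{1,\dots,B\}$. Using nested sets, it is stochastically increasing in $k$ and in $j$.

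For $k,j\le B$, it is also stochastically decreasing in $B$. To see this, draw a uniform $j$-subset of $\{1,\dots,B+1\}$. If it contains $B+1$, replace that element by a uniformly chosen element outside the subset. By symmetry the result is a uniform $j$-subset of $\{1,\dots,B\}$, and it has lost no element of $\{1,\dots,k\}$.

Now generate both populations from one unit-rate Poisson process on $[0,\infty)$. Put $R_{-1}=R'_{-1}=0$. A point in $[R_{j-1},R_j)$, $j<B$, is a peer of the first swarm lacking $j$ blocks. Define the second swarm likewise from $R'$. By hypothesis, each peer of the first swarm that holds a block is matched to a peer of the second that lacks no more blocks than it does.

Condition on the process. If there is no matched pair, then $U=B>u$. Otherwise, add the matched pairs one at a time. After the first pair, the numbers of unavailable blocks satisfy $k'\le k<B$. If the next pair lacks $j'\le j<B$ blocks, the new numbers have laws
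$$H(B';k',j')\le_{\rm st}H(B;k',j')\le_{\rm st}H(B;k,j),$$
so they can be coupled to keep their order. Unmatched peers can only decrease $U'$. In this coupling, therefore, $U\le u$ implies $U'\le u$.

Suppose that $R'_{B'-1}>R_{B-1}$. With positive probability there is no point in $[0,R_{B-1})$, there are at least $B'$ points in $[R_{B-1},R'_{B'-1})$, and the corresponding peers cover the larger file. On this event $U=B$ and $U'=0$, which gives strictness.

With equal download times, $R_i=\lambda/\gamma+i\rho$ for both files, so both hypotheses hold. The last claim is the case $u=0$. $\square$

For fixed $\lambda$ and $\gamma$, the first hypothesis holds whenever the mean download time depends only on the number of blocks still lacking. It also holds whenever $1/\mu_2,1/\mu_3,\dots$ is a fixed nondecreasing sequence. Some hypothesis is needed: if only stage $1$ has positive load, then $A=(1-e^{-\rho_1/B})^B$, which decreases with $B$.

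## 6. Evaluation

Our evaluation is analytical, and we report no experiments. The table compares the arithmetic operation counts of [1] with the bit operation counts proved here.

| Download times | Output | [1] | This paper |
|---|---|---|---|
| equal | $A$, or any one $p(v)$ | $O(NB)$ | $L^{O(1)}$ |
| $r$ runs | $A$ | $O(MB^2\log B)$ | $r\,L^{O(1)}$ |
| arbitrary | all of $p$ | $O(MB^2\log B)$ | $B\,L^{O(1)}$ |

The simulations in [1] found download times that are roughly equal except for the first and last blocks. Such a profile has $r\le3$, so its self-sustainability is computed in polylogarithmic time.

If the whole distribution is wanted, download times are equal and $N$ is small, recursion (5) is already nearly linear and remains preferable.

## 7. Discussion

**Modeling assumptions.** We keep the steady-state and allocation assumptions of [1]. Our results do not cover the correlations between peers created by policies such as rarest first.

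**Error criterion.** The guarantees are additive. Since the cost is polynomial in $\log(1/\varepsilon)$, probabilities as small as any fixed power of $1/B$ can still be resolved with $L=O(\log B)$.

**Constants.** The constants in the appendices are large, and we have not optimized the powers of $L$. Theorem 4.1 is an asymptotic statement. We claim no speedup from it for files of a few hundred blocks.

## 8. Related Work

#### Availability in Swarming Systems

The model, the metric and the use of the kernel (1) come from [1]. The availability gain from bundling files was studied in [5], in a model that does not track individual blocks.

#### Coupon Collecting with Group Drawings

The lower layer of the model is a coupon collector who receives random subsets. Stadje [6] gives exact formulas for group drawings. Sellke [7] approximates the expected collection time for random group sizes, and Adler and Ross [8] give bounds and simulation methods. Markov chain methods are surveyed in [9]. Berend and Sher [10] give recent asymptotics for groups of a common size.

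In our setting, inclusion–exclusion gives the exact formula
$$A=\sum_{j=0}^B(-1)^j\binom Bj\exp\Big(-\sum_h\rho_h\Big[1-\binom{B-j}h\Big/\binom Bh\Big]\Big).$$
Its terms can be exponentially large in $B$. Direct evaluation then handles $B+1$ numbers at a precision of order $B$ bits, so its bit cost is again at least quadratic.

#### Fast Summation and Support Reduction

The closest algorithmic work is that of Spence, Zeng, Mostafavi and Pritchard [11]. They approximately multiply a vector by a binomial or hypergeometric transition matrix in linear time, using the concentration of each row and the similarity of nearby rows. Potter and Duraiswami [12] give fast and stable products with Pascal matrices. These methods apply one matrix, which for us corresponds to one stage $h$. Lemma 4.2 uses the same two features as [11], but treats all $B$ stages together at nearly linear total cost.

Transferring a sum to interpolation nodes is a standard device of fast multipole methods [13]. Keeping a measure sparse during an iteration, by matching moments on patches with nonnegative weights, is the recombination method of Litterer and Lyons [14]. What we add are the estimates that make these devices work for the product $\star$, uniformly in $B$ and in the loads.

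## 9. Conclusion

Under Poisson arrivals and uniform, independent block allocation, computing self-sustainability costs only a polylogarithmic factor more than reading the download times. Computing the whole availability distribution costs only such a factor more than writing it down. With equal download times, a larger file is more self-sustaining at every positive per-stage load. Extending these results to correlated allocations remains open.

## Appendix A. Concentration and Smoothness of $\psi$

Write $\bar k=\min(k,B-k)$. Fix integers $0\le k,h\le B$ and a rational $\tau\ge0$ such that
$$\tau\le\bar k\bar h/B\le4\tau.\tag{7}$$
Put
$$m=m(k,h)=k+h-kh/B,\qquad w=\sqrt{\ell\max(\tau,\ell)} .$$
The four numbers $k+h-v$, $v-h$, $v-k$, $B-v$ in (1) form a $2\times2$ table. Its row sums are $(\alpha_1,\alpha_2)=(k,B-k)$ and its column sums are $(\beta_1,\beta_2)=(h,B-h)$. At $v=m$ the cells equal their means $\alpha_i\beta_j/B$, the smallest of which is $\bar k\bar h/B$.

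**Lemma A.1.** $\displaystyle\sum_{v:\,|v-m|>6w}\psi(k,h,v)\le2e^{-3\ell}$.

*Proof.* Up to sign, $v-m$ is the deviation from its mean of the cell $X$ with the smallest mean. This cell is hypergeometric, so by [15, Theorems 2.1 and 2.10],
$$P(|X-EX|\ge u)\le2\exp\Big(-\frac{u^2}{2(EX+u/3)}\Big).$$
Let $\tau'=\max(\tau,\ell)$ and $u=6w$. Then $u^2=36\ell\tau'$, $u\le6\tau'$ and $EX\le4\tau'$. The exponent is therefore at most $-3\ell$. $\square$

Extend (1) to complex arguments by $z!=\Gamma(1+z)$.

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. If $\tau\ge660^2\ell$, then on the complex polydisc of radius $110w$ about $(k,h,m)$, all factorial arguments in (1) have positive real part, $\psi$ is analytic, and $|\psi|\le e^{C_0\ell}$.*

*Proof.* For real $x\ge1$ and complex $|z|\le x/2$,
$$\log|\Gamma(1+x+z)|=(x+\operatorname{Re}z)\log x-x+O(1+\log x+|z|^2/x).\tag{8}$$
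This follows from Taylor's formula and the three estimates
$$\log\Gamma(1+x)=x\log x-x+O(1+\log x),\qquad(\log\Gamma)'(1+x)=\log x+O(1/x),$$
$$|(\log\Gamma)''(1+x+z)|\le\sum_{n\ge1}(n+x/2)^{-2}\le2/x .$$

At the center of the polydisc, each of the nine factorial arguments lies in $[\tau,B]$. Within the polydisc, each moves by at most $330w\le\tau/2$. This gives positivity and analyticity. It also allows us to apply (8) to each factorial, with error $O(1+\log B+w^2/\tau)=O(\ell)$.

It remains to check that the main terms cancel. The terms $-x$ sum to $-2B$ in both the numerator and the denominator. Let $n_{ij}$ be the real parts of the displaced cells. Their row sums $\alpha_i'$ and column sums $\beta_j'$ are the real parts of the displaced margins, and their total is $B$. Hence
$$B\log B+\sum_{i,j}n_{ij}\log\frac{\alpha_i\beta_j}B=\sum_i\alpha_i'\log\alpha_i+\sum_j\beta_j'\log\beta_j .$$
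The two sides are the remaining main terms of the denominator and the numerator. $\square$

Fix an integer $C\ge\max(660,C_0+10)$, and put $d=C\ell$. Call $\tau$ *narrow* if $\tau<C^2\ell$, and *wide* otherwise. In the narrow case $w=O(\ell)$.

In the wide case $d\le w\le\tau$. Set $g=\lfloor w/d\rfloor$ and $s=gd$, so that $w/2\le s\le w$. Divide the integers into *segments* $\{is,\dots,(i+1)s-1\}$, and call the multiples of $g$ *nodes*. Each segment contains $d$ nodes.

For a node $a$, let $\phi_a$ equal the Lagrange basis polynomial of $a$ on its own segment, and zero elsewhere. Measuring distances in units of $g$ gives
$$\sum_a|\phi_a(u)|\le\sum_{j=0}^{d-1}\frac{d^{\,d-1}}{j!\,(d-1-j)!}=\frac{(2d)^{d-1}}{(d-1)!}\le6^d.\tag{9}$$

**Lemma A.3.** *Let $\tau$ be wide. Let $X,Y,Z$ be segments all of whose points are within $9w$ of $k,h,m$, respectively. Then they lie in $[0,B]$. On $X\times Y\times Z$, the interpolant*
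$$\tilde\psi(k',h',v)=\sum_{\text{nodes }a\in X,\ b\in Y,\ c\in Z}\phi_a(k')\,\phi_b(h')\,\phi_c(v)\,\psi(a,b,c)$$
*satisfies $|\tilde\psi-\psi|\le e^{-8\ell}$.*

*Proof.* The first claim follows from the positivity in Lemma A.2. By that lemma and Cauchy's estimate on discs of radius $100w$, the $d$th derivative of $\psi$ in any one variable is at most $d!\,e^{C_0\ell}(100w)^{-d}$ in absolute value on the convex hull of the box. Interpolation in one variable therefore has error at most
$$e^{C_0\ell}\big(s/(100w)\big)^d\le e^{C_0\ell}100^{-d}.$$
If $P_1,P_2,P_3$ are the three interpolation operators, then
$$\psi-\tilde\psi=(\psi-P_1\psi)+P_1(\psi-P_2\psi)+P_1P_2(\psi-P_3\psi).$$
By (9), the absolute value of this is at most $3\cdot36^d\,e^{C_0\ell}100^{-d}\le3e^{C_0\ell-d}\le e^{-8\ell}$. $\square$

## Appendix B. Proof of Lemma 4.2

The terms of $x\star y$ with $k$ or $h$ in $\{0,B\}$ take $O(B)$ operations, because $\delta_0\star\delta_h=\delta_h$ and $\delta_B\star\delta_h=\delta_B$.

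Split $\{1,\dots,B-1\}$ at $B/2$. Split each half according to the power of two $K$ with $K\le\bar k<2K$. This gives $O(\log B)$ intervals, each with at most $K$ points. For a pair of intervals $I,J$ with parameters $K,H$, the value $\tau=KH/B$ satisfies (7) throughout $I\times J$. We handle each pair in $O(B\ell^2)$ operations. With a table of factorials, one value of $\psi$ costs $O(1)$ operations.

**Narrow pairs.** For each $(k,h)\in I\times J$ and each $v$ with $|v-m(k,h)|\le6w$, add $x(k)y(h)\psi(k,h,v)$ to $z(v)$. There are at most $KH=\tau B=O(B\ell)$ pairs $(k,h)$, each with $O(\ell)$ values of $v$. By Lemma A.1, the pair $(k,h)$ contributes an $\ell_1$ error of at most $2e^{-3\ell}x(k)y(h)$.

**Wide pairs.** Use the segments and nodes determined by $\tau$, and start with $\hat z=0$.

1. Compute $\hat x(a)=\sum_{k\in I}x(k)\phi_a(k)$ and $\hat y(b)=\sum_{h\in J}y(h)\phi_b(h)$.
2. For each segment $X$ meeting $I$ and each segment $Y$ meeting $J$, choose $k_0\in X\cap I$ and $h_0\in Y\cap J$. Call a segment $Z$ *active* for $(X,Y)$ if it has a point within $8w$ of $m(k_0,h_0)$. For all active $Z$ and all nodes $a\in X$, $b\in Y$, $c\in Z$, add $\hat x(a)\hat y(b)\psi(a,b,c)$ to $\hat z(c)$.
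3. Add $\sum_c\hat z(c)\phi_c(v)$ to $z(v)$ for every $v$.

The $d$ basis values at a point take $O(d)$ operations using prefix and suffix products. Steps 1 and 3 thus cost $O(Bd)$.

Since $w\le\tau\le\min(K,H)$, there are $O(KH/w^2)=O(B/\ell)$ pairs $(X,Y)$. Each has $O(1)$ active segments. Step 2 thus costs $O(d^3B/\ell)=O(B\ell^2)$.

To bound the error, fix $k\in X\cap I$ and $h\in Y\cap J$. The coefficient of $x(k)y(h)$ in $z(v)$ is $\tilde\psi(k,h,v)$ if $v$ lies in an active segment, and zero otherwise. Lemma A.3, centered at $(k_0,h_0)$, applies to every active segment.

Both partial derivatives of $m$ lie in $[0,1]$, so $|m(k,h)-m(k_0,h_0)|\le2w$. Every $v$ outside the active segments therefore has $|v-m(k,h)|>6w$, and Lemma A.1 applies to these. The pair $(k,h)$ contributes an $\ell_1$ error of at most
$$\big(2e^{-3\ell}+(B+1)e^{-8\ell}\big)\,x(k)y(h)\le3e^{-3\ell}x(k)y(h).$$
Summing over all $(k,h)$, the error in exact arithmetic is at most $3e^{-3\ell}\le e^{-\ell}/2$.

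**Rounding.** Comparisons involving $w$ can be made exactly, since $w^2$ is rational. Perform the remaining computations in floating point, where exponents need $O(\ell)$ bits. The values of $\psi$ and $\phi$ are products and quotients of integers, so they involve no cancellation.

Each $z(v)$ expands into a sum of products whose absolute values total at most $216^d$. This follows from (9), because $0\le\psi\le1$ at integer points. Each product is affected by $e^{O(\ell)}$ roundings. Mantissas whose length is a sufficiently large constant times $\ell$ therefore keep the total $\ell_1$ rounding error below $e^{-\ell}/2$. $\square$

## Appendix C. Proof of Lemma 4.3

### C.1. Polynomial approximation of the covering probabilities

Put $a=B-v$ and $b=B-h$. Two sets cover the file exactly when their complements are disjoint. Therefore
$$(\delta_v\star\delta_h)(B)=F_b(a):=\prod_{i=0}^{b-1}\Big(1-\frac a{B-i}\Big),\qquad0\le F_b(a)\le e^{-ab/B}$$
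for integers $0\le a,b\le B$. If $a+b>B$, one factor vanishes.

Partition the values $0\le a\le B$, and with them the values of $v$, into *bands*. Each $a<8\ell$ is a band by itself. The other bands are the nonempty sets of integers in $[\theta,2\theta)\cap[0,B]$, where $\theta=8\ell\cdot2^i$ and $i\ge0$. There are $O(\ell)$ bands.

**Lemma C.1.** *On each band, each $F_b$ is within $e^{-4\ell}$ of a polynomial of degree at most $d$.*

*Proof.* This is trivial for a single point, so consider the band starting at $\theta$. If $\theta b/B\ge4\ell$, use the zero polynomial.

Otherwise $b<B/2$, so $u:=\sum_{i<b}1/(B-i)\le2b/B$, and $au\le16\ell$ on the band. The coefficient of $a^j$ in $F_b$ has absolute value at most $u^j/j!$. Truncating at degree $d\ge48\ell$ leaves an error of at most
$$\sum_{j>d}\frac{(16\ell)^j}{j!}\le e^{-d}\sum_{j\ge0}\frac{(16e\ell)^j}{j!}=e^{16e\ell-d}\le e^{-4\ell}.\qquad\square$$

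Suppose that two nonnegative vectors $y,y'$ have the same moments of orders $0,\dots,d$ on every band. They have the same mass, and Lemma C.1 gives
$$\|y-y'\|_{\rm cov}\le2e^{-4\ell}\|y\|_1.\tag{10}$$

### C.2. Matching moments with few points

Consider a nonnegative rational vector, listed by its support. The nonnegative vectors on that support with the same moments of orders $0,\dots,D$ form a nonempty polytope. A vertex of this polytope has at most $D+1$ nonzero entries and can be found in polynomial time by linear programming [16]. Following [14], we call this replacement *recombination*.

A vertex solves a nonsingular linear system whose matrix has integer entries at most $B^D$ and whose right-hand side consists of moments. Its bit length is thus polynomial in $D$, $\log B$ and the bit length of the moments. It does not otherwise depend on the original weights.

**Lemma C.2.** *For an integer interval $S\subseteq[0,B]$ and $D\ge1$, one can compute in $(D+\log B)^{O(1)}$ bit operations nonnegative rational weights $\omega$ on at most $D+1$ points of $S$ such that*
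$$\sum_v\omega(v)f(v)=\sum_{v\in S}f(v)$$
*for every polynomial $f$ of degree at most $D$. In particular, $\sum_v\omega(v)=|S|$.*

*Proof.* Translating such a rule gives a rule for the translated interval, so assume that $S=\{0,\dots,n-1\}$. The case $n=1$ is trivial.

A rule for length $n$, together with its translate by $n$, is exact for length $2n$. Adding a unit weight at $2n$ makes it exact for length $2n+1$. Recombination then restores the support bound. Any length is reached in $O(\log B)$ such steps. At each step the moments are integers at most $(B+1)^{D+1}$, so bit lengths do not accumulate. $\square$

Choose $C'$ so that every nonnegative vector with at most $d+1$ nonzero entries per band is sparse.

### C.3. Proof of part (i)

Cut the given intervals at the band boundaries, obtaining $r+O(\ell)$ pieces. On each piece, replace $x$ by the rule of Lemma C.2 with $D=d$, multiplied by the constant value of $x$ there.

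Add the pieces to a running vector one at a time. After each addition, recombine with $D=d$ within the band concerned. The moments of the running vector are exactly those of a restriction of $x$, so they have $\ell^{O(1)}$ bits. Each step therefore costs $\ell^{O(1)}$.

The final vector is sparse and matches the moments of $x$ up to order $d$ on every band. By (10), its error is at most $2e^{-4\ell}\le e^{-\ell}$.

### C.4. Proof of part (ii)

For each of the $O(\ell^4)$ pairs $(k,h)$ in the support of $x$, we replace the vector $\psi(k,h,\cdot)$ by a nonnegative vector with $\ell^{O(1)}$ nonzero entries. Take $\tau=\bar k\bar h/B$.

If $\tau$ is narrow, keep the $O(\ell)$ entries with $|v-m|\le6w$. By Lemma A.1, the error is at most $2e^{-3\ell}$.

If $\tau$ is wide, keep the $O(1)$ segments that have a point within $6w$ of $m$. This again discards mass at most $2e^{-3\ell}$. Cut these segments at the band boundaries. On each resulting piece $S$, replace $\psi(k,h,v)$ by $\omega(v)\psi(k,h,v)$, where $\omega$ is the rule of Lemma C.2 with $D=2d$.

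To bound the effect of this replacement, fix $b$. On $S$, Lemma A.3 approximates $\psi(k,h,v)$ within $e^{-8\ell}$ by a polynomial in $v$ of degree less than $d$. Lemma C.1 approximates $F_b(B-v)$ within $e^{-4\ell}$ by one of degree at most $d$. Both functions take values in $[0,1]$. Their product is thus within $2e^{-8\ell}+e^{-4\ell}$ of a polynomial of degree at most $2d$, on which the rule is exact. Hence
$$\Big|\sum_{v\in S}(\omega(v)-1)\,\psi(k,h,v)\,F_b(B-v)\Big|\le2|S|\,(2e^{-8\ell}+e^{-4\ell}).$$
The approximating polynomials are used only in this estimate and are not computed.

In both cases we need only $\ell^{O(1)}$ values of $\psi$. For $n\le B$, the number $\log n!$ can be computed to $O(\ell)$ binary places in time $\ell^{O(1)}$: directly if $n=O(\ell)$, and by Stirling's series otherwise [4, Chapter 4]. We can therefore replace each required value of $\psi$ by a nonnegative rational within $e^{-8\ell}$ of it. The total error for the pair $(k,h)$, in $\|\cdot\|_{\rm cov}$, is at most
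$$2e^{-3\ell}+2(B+1)(2e^{-8\ell}+e^{-4\ell})+(B+1)e^{-8\ell}\le5e^{-3\ell}.$$

Sum these vectors with weights $x(k)x(h)$. The result is nonnegative and lies within $5e^{-3\ell}$ of $x\star x$ in $\|\cdot\|_{\rm cov}$. By (3), its mass is at most $2$. It has $\ell^{O(1)}$ nonzero entries, each with $\ell^{O(1)}$ bits.

Finally, recombine on each band with $D=d$. This takes $\ell^{O(1)}$ bit operations and produces a sparse vector $z$. By (10),
$$\|z-x\star x\|_{\rm cov}\le5e^{-3\ell}+4e^{-4\ell}\le e^{-\ell}.\qquad\square$$
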